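# On What Biased Data Reveal About Spurious Correlation: Identifiability and the Exact Limit of Mitigation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The damage done by a spurious correlation depends on two factors, the correlation ratio and the separability of the features. Measuring these factors, or undoing their effect, usually calls for group annotations, unbiased validation data, or knowledge of how the features are mixed into the input. We determine what is possible with none of them. We work in the Gaussian latent model of Wang and Wang (2024), with an unknown number of spurious features and an arbitrary nonlinear mixing. First, the distribution of the Bayes classifier's confidence on the biased training data determines the number of spurious features, every ratio and every separability. Accuracy after a shift can therefore be forecast from training confidences alone, and at the parametric rate. Second, we find the exact accuracy that a method without annotations can guarantee on unbiased data. It is attained by a one-dimensional, possibly non-monotone post-processing of the score learned by empirical risk minimization (ERM). With one spurious feature of ratio $\zeta$, ERM cannot be improved when $(2\zeta-1)\log\frac{\zeta}{1-\zeta}\le 2m_{\rm inv}$. For strong shortcuts ERM falls to chance, while the optimum passes from chance to full recovery at $m_{\rm spur}=\frac12\log\frac{\zeta}{1-\zeta}$.

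## 1 INTRODUCTION

Learned models are increasingly used on data that differ from their training data. A common cause of failure is a feature that predicts the label during training and stops doing so afterwards. A bird classifier may, for instance, learn to recognize water instead of waterbirds. Its training accuracy gives no warning, since the shortcut only raises it.

Wang and Wang (2024) attribute this failure to two factors. The **correlation ratio** is the probability that a spurious attribute agrees with the label. The **separability** of a feature is its Mahalanobis distance. They express the testing accuracy of the best linear classifier through these factors, and fit the separabilities to testing accuracies measured at two ratios. Their experiments suggest that the separabilities of intertwined features can be assessed in this way. The procedure treats one spurious feature, and it needs known ratios and a labeled, unbiased testing set.

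A practitioner often has only the biased dataset, in which the features are mixed by an unknown map. Two questions then arise. Can the two factors still be measured? How much of the lost accuracy can be recovered? Existing impossibility results suggest that little can be done (Hyvärinen and Pajunen, 1999; Lin et al., 2022). We answer both questions exactly. Our contributions are the following.

- **All factors are identifiable.** The law of the training log-odds determines the number of spurious features and the ratio and separability of each. The mixing is arbitrary, and the invariant feature need not be Gaussian (Theorem 4).
- **Mitigation has an exact ceiling.** No method, even with unlimited biased data, can guarantee more than the best function of those log-odds. Smooth mixings suffice for this bound (Theorem 6).
- **The ceiling is attained.** Given $M$ training scores of precision $\varepsilon$, one procedure forecasts the ratio–accuracy curve and reaches the ceiling, both up to $O(M^{-1/2}+\varepsilon)$ (Theorem 7).
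- **The two factors have sharp thresholds.** One threshold marks where ERM is always optimal, and another marks where a strong shortcut becomes fully removable (Theorem 8).

Section 2 reviews earlier work, section 3 presents the model and the results, and section 4 discusses limitations. The paper is theoretical, and its proofs are in the appendix.

## 2 RELATED WORK

**Measuring the Two Factors.** Our model and questions come from Wang and Wang (2024). Pan et al. (2026) extend their analysis to general subgroup proportions, again estimating separability from empirical results. Model scores have been used to estimate risk without labels, under a Gaussian approximation of the score (Balasubramanian et al., 2011) or by thresholding confidences on the target data (Garg et al., 2022). Those methods see inputs from the distribution being evaluated. We see none.

**Mitigation Without Annotations.** Many methods infer groups from a reference model (Nam et al., 2020; Liu et al., 2021; Creager et al., 2021). Lin et al. (2022) show that this cannot succeed in general, because invariant and spurious features may exchange roles; see also Alavi (2026). Positive results use further information, such as several environments (Zhou et al., 2026) or a piecewise affine mixing of a Gaussian mixture (Kivva et al., 2022). We have one environment and no restriction on the mixing. To our knowledge, neither identifiability of the factors nor the optimal accuracy was known in this setting.

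**Techniques.** Our transform is the Hellinger transform of a statistical experiment (Torgersen, 1991). Studying factors through zeros is classical in the decomposition of probability laws (Linnik and Ostrovskii, 1977). The contour and saddle point in Lemma 2 follow work on the lognormal characteristic function (Holgate, 1989; Gubner, 2006). The last step of Lemma 3 adapts the Mirsky–Newman argument on arithmetic progressions. Theorem 6 combines the measure-preserving maps of Hyvärinen and Pajunen (1999) with averaging in the manner of the Hunt–Stein theorem. Theorem 7 borrows strong identifiability (Chen, 1995) and moment comparison by interpolation (Wu and Yang, 2020).

## 3 ANALYSIS OF THE TWO FACTORS UNDER UNKNOWN MIXING

### 3.1 Problem Setup

Let $y\sim\mathrm{Uniform}\{-1,1\}$ and $a_1=y$. Given $y$, the attributes $a_2,\dots,a_N$ are independent, with $\mathbb P(a_n=y\mid y)=\zeta_n\in(\frac12,1)$. Given the attributes, the features
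$$\boldsymbol z_n\sim\mathcal N(a_n\boldsymbol\mu_n,\Sigma_n),\qquad n=1,\dots,N,$$
are independent. Their separabilities are $m_n=\boldsymbol\mu_n^T\Sigma_n^{-1}\boldsymbol\mu_n>0$. The first feature is invariant and the others are spurious.

We observe $y$ and $\boldsymbol x=\Phi(\boldsymbol z)$, where $\boldsymbol z=(\boldsymbol z_1,\dots,\boldsymbol z_N)\in\mathbb R^p$ and $\Phi:\mathbb R^p\to\mathbb R^d$ is an unknown Borel injection. This is the model of Wang and Wang (2024), with the same ratio in both classes. The **factors** $\Theta$ consist of $m_1$ and the multiset $\{(m_n,\zeta_n)\}_{n\ge2}$. We also write
$$\Omega_n=\log\frac{\zeta_n}{1-\zeta_n},\qquad \lambda_n=\frac1{8m_n}.$$

The **score** is the training log-odds
$$T(\boldsymbol x)=\log\frac{\mathbb P(y=1\mid\boldsymbol x)}{\mathbb P(y=-1\mid\boldsymbol x)}.$$
It minimizes the population cross-entropy over all functions, so we call $\operatorname{sign}T$ the ERM classifier. Unlike linearity in $\boldsymbol z$, this notion does not require knowing $\Phi$.

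Unless stated otherwise, the testing distribution has all ratios equal to $\frac12$. Let $f_\pm$ be the testing density of $T$ given $y=\pm1$, and let $\Psi$ be the standard normal distribution function. We compare three accuracies:
$$A_{\rm ERM}=\frac12\int_0^\infty f_++\frac12\int_{-\infty}^0f_-,\qquad A^*=\frac12\int\max(f_+,f_-),\qquad A_{\rm inv}=\Psi(\sqrt{m_1}).\tag{1}$$
They belong to ERM, to the best function of the score, and to an oracle that sees $\boldsymbol z_1$.

### 3.2 Identifying the Factors

The training law of the score carries the same information as its ROC curve. We study it through
$$H(t)=\mathbb E_{\rm tr}\Big[\frac{e^{itT}}{\cosh(T/2)}\Big].$$
Put $C_\pm(g)=\cosh\frac{g\pm\Omega}2$ and $W_\Omega=\log C_+-\log C_-$. The function $W_\Omega$ is odd and increases from $-\Omega$ to $\Omega$. Define
$$h(t;\Omega,\lambda)=\int_{\mathbb R}e^{-\lambda g^2}\sqrt{C_+(g)C_-(g)}\;e^{itW_\Omega(g)}\,dg .\tag{2}$$
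This is an entire function of $t$, and it is real on the real line.

**Lemma 1. (Factorization)** *With $g_n=2\boldsymbol\mu_n^T\Sigma_n^{-1}\boldsymbol z_n$,*
$$T=g_1+\sum_{n\ge2}W_{\Omega_n}(g_n),\qquad H(t)=H_1(t)\prod_{n\ge2}c(\Omega_n,\lambda_n)\,h(t;\Omega_n,\lambda_n),\tag{3}$$
*where $H_1(t)=e^{-m_1/2-2m_1t^2}$ and $c$ is smooth and positive.*

The mixing has disappeared from (3). What remains is to recover the terms of a sum from the law of the sum, which is impossible for general distributions. Here each spurious feature makes $H$ oscillate in its own way.

**Lemma 2. (Oscillation)** *Fix $\Omega,\lambda>0$. For $Y>0$, define $\ell$ by $\ell e^\ell=Y$, and let*
$$\varphi(Y)=\Omega Y-\pi\lambda\Big(\ell+\log\frac{\sinh\Omega}{\lambda}\Big)+\frac\pi4 .$$
*There are nonzero numbers $\kappa(Y,s_2)$ such that, as $Y\to\infty$,*
$$\frac{h(Y+s_0;\ \Omega+s_1/Y,\ \lambda+s_2/\ell)}{\kappa(Y,s_2)}-\cos\big(\Omega s_0+\varphi(Y)+s_1-\pi s_2\big)\longrightarrow0$$
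*locally uniformly in $(s_0,s_1,s_2)\in\mathbb C^3$.*

Thus a spurious feature gives $H$ an infinite sequence of real zeros. **The ratio sets their spacing, and the separability sets their logarithmic drift.** No combination of other features can imitate this sequence, even infinitesimally.

**Lemma 3. (Independence)** *Let $D=\partial_th/h$. Every nontrivial finite linear combination of the functions $\partial_\Omega^i\partial_\lambda^jD(\,\cdot\,;\Omega_k,\lambda_k)$, with $i,j\ge0$ and distinct points $(\Omega_k,\lambda_k)\in(0,\infty)^2$, has infinitely many real poles.*

For the next theorem we enlarge the model. The invariant feature may have any two mutually absolutely continuous class distributions. Let $g_1$ be their log-likelihood ratio, and let $H_1$ be the transform $H$ of this feature alone. We require only that $H_1$ have finitely many real zeros. Gaussians with unequal class covariances are one example. Some condition is needed, since otherwise a spurious feature could be declared part of $\boldsymbol z_1$.

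**Theorem 4. (Identifiability)** *Consider two such models, with possibly different dimensions, mixings and numbers of features. If their scores have the same training law, then they have the same $N$, the same multiset $\{(m_n,\zeta_n)\}_{n\ge2}$, and the same law of $g_1$ in each class. In the Gaussian model, the training law of $T$ determines $\Theta$.*

**Corollary 4.1.** *The training ROC curve of one biased dataset determines the accuracy of the Bayes classifier for every choice of training ratios and testing ratios.*

One may instead drop the assumptions on the spurious features. The individual factors are then lost, but a closed formula for the shift remains.

**Proposition 5.** *Let $\boldsymbol z_1$ be Gaussian as in section 3.1. Let the remaining features have any joint law that is independent of $\boldsymbol z_1$ given $y$ and has a bounded log-likelihood ratio. At testing time, draw them from their training marginal, independently of $(y,\boldsymbol z_1)$. If $\pi_y$ is the training density of $T$ in class $y$, then*
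$$m_1=\lim_{u\to\infty}\frac{\log H(iu)}{2u^2},\qquad f_y(r)=\tfrac12\big[\pi_y(r)+\pi_{-y}(r-4ym_1)\big].$$

### 3.3 The Limit of Mitigation

Knowing the factors does not reveal where the features lie in the input. We now measure what this costs. A *method* is any rule, possibly randomized, that outputs a classifier. It may use the entire training distribution of $(\boldsymbol x,y)$ and the true $\Theta$.

**Theorem 6. (Ceiling)** *Fix a model of section 3.1 with $N\ge2$, and fix any method. In each case below there is a $C^\infty$ diffeomorphism $S$ of $\mathbb R^p$ such that $\Phi\circ S$ generates exactly the same training distribution as $\Phi$, and the method's expected testing accuracy under $\Phi\circ S$ obeys the stated bound.*

*(i) Let $J=\lfloor\frac{p-1}{N-1}\rfloor$ and $\Gamma=\prod_{n\ge2}\frac1{2(1-\zeta_n)}$. One of $J$ explicit maps $S$ gives accuracy at most $A^*+\frac12\sqrt{\Gamma/J}$.*

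*(ii) If $p\ge3$, then for every $\delta>0$ some $S$ gives accuracy at most $A^*+\delta$.*

The bound applies to every dataset in the model. The maps in (i) have one fixed form and move at most $2N-1$ latent coordinates, so in high dimension the bound does not rest on increasingly complicated mixings.

**Corollary 6.1.** *For $p\ge3$, the best worst-group accuracy that a method can guarantee over all mixings is that of the best randomized function of $T$.*

To attain the ceiling, fix an integer $B\ge2$. Let $\mathcal P_B$ be the set of factors with $N\le B$ and all $m_n,\Omega_n\in[1/B,B]$. Given a trained score $\hat T$ and $M$ fresh training inputs, proceed as follows.

1. Compute $\hat H(t)=\frac1M\sum_{j=1}^M\cos(t\hat T(\boldsymbol x_j))/\cosh(\hat T(\boldsymbol x_j)/2)$.
2. Choose $\hat\Theta\in\mathcal P_B$ to minimize $\|\hat H-H_{\hat\Theta}\|_{L^2[0,1/B]}$.
3. Compute $\hat f_\pm$ from $\hat\Theta$, and predict the sign of $(\hat f_+-\hat f_-)(\hat T(\boldsymbol x))$.

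**Theorem 7. (Attainment)** *Let $\Theta\in\mathcal P_B$, and suppose that $\mathbb P_{\rm tr}(|\hat T-T|>\varepsilon)\le\varepsilon$. Put $\rho=C(M^{-1/2}+\varepsilon)$, for a suitable $C$ depending only on $B$. For every mixing and every dimension:*

*(i) $\mathbb P(\hat N\ne N)\le\rho$.*

*(ii) $\mathbb E|A(\hat\Theta)-A(\Theta)|\le\rho$, where $A$ is any accuracy in (1). The same holds for the Bayes classifier retrained at any common ratio with log-odds in $[0,B]$ and tested at any common ratio.*

*(iii) The classifier of step 3 has expected testing accuracy at least $A^*-\rho$.*

The rate is uniform even when several spurious features have nearly equal factors. Together with Theorem 6, this gives the exact value of learning from biased data alone.

**Corollary 7.1.** *For $p\ge3$ and every $\Theta\in\mathcal P_B$,*
$$\sup_{\text{learners}}\ \inf_{\Phi}\ \liminf_{M\to\infty}\ \mathbb E[\text{testing accuracy from }M\text{ training examples}]=A^*(\Theta).$$
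*One learner, which knows only $B$, attains this value for all such $\Theta$.*

### 3.4 Separability vs Correlation Ratio

We can now compute what mitigation is worth in terms of the two factors. For $N=2$, write $m_{\rm inv}=m_1$, $m_{\rm spur}=m_2$, $\zeta=\zeta_2$ and $\Omega=\Omega_2$.

**Theorem 8.** *(i) If $N\ge2$, then $A^*<A_{\rm inv}$.*

*(ii) Let $\bar\Omega=\sum_{n\ge2}\Omega_n$. If $\bar\Omega\tanh(\bar\Omega/2)\le2m_1$, then $A^*=A_{\rm ERM}$. For $N=2$, the equality $A^*=A_{\rm ERM}$ holds for all $m_{\rm spur}$ if and only if*
$$(2\zeta-1)\log\frac\zeta{1-\zeta}\le2m_{\rm inv}.\tag{4}$$

*(iii) Let $N=2$ and fix $m_{\rm inv}$. Suppose that $\zeta\to1$ and $m_{\rm spur}\to\infty$, with $(m_{\rm spur}-\Omega/2)/\sqrt{m_{\rm spur}}\to\gamma\in[-\infty,\infty]$. Then*
$$A_{\rm ERM}\to\tfrac12,\qquad A^*\to\tfrac12+\Psi(\gamma)\big(A_{\rm inv}-\tfrac12\big).$$

**Effect of the correlation ratio.** At $\zeta=0.95$, condition (4) holds whenever $A_{\rm inv}\ge88\%$. In this regime, any gain over the population ERM classifier without annotations must rely on assumptions about the mixing.

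**Effect of separability.** Wang and Wang (2024) give conditions under which a more separable shortcut increases the classifier's reliance on it. Part (iii) shows that separability can also help. Above the threshold, the shortcut contributes almost exactly $\pm\Omega$ to the score, and the rule $\operatorname{sign}(T-\Omega\operatorname{sign}T)$ removes it. Making such a shortcut less separable can move the optimum from $A_{\rm inv}$ to chance.

## 4 CONCLUSIONS

One biased dataset determines every ratio and separability in the model, however the features are mixed. It therefore determines the damage that a shift will cause. The part of that damage that a method can be sure to undo is exactly $A^*-A_{\rm ERM}$, and post-processing the ERM score achieves it.

There are limitations. The main results assume conditionally independent features and equal ratios in the two classes. Theorem 7 needs a score close to the true log-odds, which may take much data to learn when ratios are extreme. Its constant comes from compactness and may be large. Finally, the ceiling is a worst case over mixings, and restricted families of mixings can allow more.

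# Supplementary Materials

## A Proof of Lemma 1

Given $a_n$, the statistic $g_n$ has law $\mathcal N(2a_nm_n,4m_n)$, with density
$$(8\pi m_n)^{-1/2}e^{-m_n/2}\,e^{-\lambda_ng^2+a_ng/2}.\tag{5}$$
After an invertible linear change of variables, $\boldsymbol z$ consists of $g_1,\dots,g_N$ and $p-N$ standard Gaussian coordinates independent of everything else.

For $n\ge2$, mix (5) with weights $\zeta_n$ and $1-\zeta_n$. The density of $g_n$ given $y=\pm1$ is then $c(\Omega_n,\lambda_n)e^{-\lambda_ng^2}C_\pm(g)$, where $c=(8\pi m)^{-1/2}e^{-m/2}/\cosh(\Omega/2)$. Independence given $y$ and injectivity of $\Phi$ give the formula for $T$.

If $p_\pm$ are the latent training densities, then
$$H(t)=\int\sqrt{p_+p_-}\,(p_+/p_-)^{it}.$$
This integral factors over the features, and (5) gives $H_1$. The factorization also holds for a general invariant feature. ∎

## B Proof of Lemma 2

Write $t=Y+s_0$, $\Omega'=\Omega+s_1/Y$ and $\lambda'=\lambda+s_2/\ell$. All estimates are uniform for bounded $(s_0,s_1,s_2)$.

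**Shifting the contour.** For $\Omega'$ in a small complex neighborhood of $\Omega$, both $C_\pm$ have positive real part on the strip $0\le\operatorname{Im}g\le\pi/2$. We use principal logarithms, and set $\sqrt{C_+C_-}=\exp\frac12(\log C_++\log C_-)$. The function $W_{\Omega'}$ and its first two derivatives in $\Omega'$ are bounded on the strip. Hence (2) is holomorphic in its parameters, and we may move the contour to $g=x+i\pi/2$:
$$h(t;\Omega',\lambda')=e^{\pi^2\lambda'/4}(I_++I_-),\qquad I_\pm=\int_{\pm x>0}e^{-\lambda'x^2-i\pi\lambda'x}\sqrt{C_+C_-}\;e^{itW_{\Omega'}}\,dx.$$
On this line, $\operatorname{Im}W_\Omega=\arctan(\sinh\Omega/\cosh x)$. With $b=2\sinh\Omega$, as $x\to\pm\infty$ we have
$$W_\Omega=\pm\Omega+ibe^{-|x|}+O(e^{-2|x|}),\qquad \partial_\Omega W_\Omega\to\pm1,\qquad \sqrt{C_+C_-}\sim\tfrac12e^{|x|/2\pm i\pi/4}.\tag{6}$$

**The central range.** Since $tW_{\Omega'}=YW_\Omega+O(1)$, the range $|x|\le\frac23\log Y$ contributes $O(e^{-c_0Y^{1/3}})$ for some $c_0>0$. The main term below has size $e^{-O(\ell^2)}$, so this range is negligible.

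**The outer range.** For $x>\frac23\log Y$, (6) gives
$$tW_{\Omega'}=\Omega Y+ibYe^{-x}+\Omega s_0+s_1+o(1).$$
With $E(x)=\lambda x^2+bYe^{-x}$, the integrand is therefore
$$\tfrac12(1+o(1))\exp\Big(-E(x)-\frac{s_2x^2}{\ell}+\frac x2-i\pi\lambda'x+i\big(\Omega Y+\Omega s_0+s_1+\tfrac\pi4\big)\Big).$$
The minimizer $x_*$ of $E$ satisfies $x_*e^{x_*}=Y\sinh\Omega/\lambda$. Hence $x_*=\ell+\log(\sinh\Omega/\lambda)+o(1)$, and
$$E(x_*+u)-E(x_*)=\lambda u^2+2\lambda x_*(e^{-u}-1+u).$$
The other terms in the exponent change by $O(|u|+u^2/\ell)$ between $x_*$ and $x_*+u$. Also, $e^{-u}-1+u\ge c_1\min(u^2,|u|)$ for some $c_1>0$. Substituting $u=v/\sqrt{x_*}$ and using dominated convergence, we obtain
$$I_+=U\,e^{i(\Omega s_0+\varphi(Y)+s_1-\pi s_2)}(1+o(1)),\qquad U=\tfrac12\sqrt{\frac{\pi}{\lambda x_*}}\;e^{-E(x_*)-s_2x_*^2/\ell+x_*/2}.$$
By (6), the same calculation gives $I_-$ with the same $U$ and the opposite phase. Take $\kappa=2Ue^{\pi^2\lambda'/4}$. ∎

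## C Proof of Lemma 3

Suppose that a nontrivial combination $F$ has only finitely many real poles. Let $(i,j)$ be the lexicographically largest pair of derivative orders that occurs. Let $c_k$ be the coefficient of that derivative at $(\Omega_k,\lambda_k)$, and let $\varphi_k(Y)$ be the corresponding phase in Lemma 2.

Take any sequence $Y\to\infty$ along which every $\varphi_k(Y)$ converges modulo $2\pi$, say to $\varphi_k$. Define the arithmetic progressions
$$L_k=\{s:\cos(\Omega_ks+\varphi_k)=0\}\subset\mathbb R.$$

**The shifted combination has no poles.** Apply Lemma 2 and Hurwitz's theorem on a bounded set. For large $Y$, the zeros of $h(Y+\cdot\,;\Omega_k,\lambda_k)$ there lie in small discs centered on $L_k$, with exactly one zero in each disc. Nonreal zeros come in conjugate pairs, so these zeros are real. Every pole of $F$ is a zero of one of these functions. Thus $F(Y+\cdot)$ is holomorphic on any given bounded set once $Y$ is large.

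**Its rescaled limit.** Away from $L_k$, Lemma 2 and Cauchy's formula in $(s_0,s_1,s_2)$ give, locally uniformly,
$$Y^{-i'}\ell^{-j'}\,\partial_\Omega^{i'}\partial_\lambda^{j'}D(Y+s;\Omega_k,\lambda_k)\to-\Omega_k(-\pi)^{j'}\tan^{(i'+j')}(\Omega_ks+\varphi_k).$$
Every smaller pair $(i',j')$ has $Y^{i'}\ell^{j'}=o(Y^i\ell^j)$. Hence, off the discrete set $\bigcup_kL_k$,
$$Y^{-i}\ell^{-j}F(Y+s)\to-(-\pi)^j\sum_kc_k\Omega_k\tan^{(i+j)}(\Omega_ks+\varphi_k).$$
By the maximum principle, the singularities of the limit are removable. Put $q=i+j$; from here on $i$ is again the imaginary unit. The poles of order $q+1$ must cancel, so
$$\sum_{k:\ s\in L_k}c_k\Omega_k^{-q}=0\qquad\text{for every }s\in\textstyle\bigcup_kL_k.\tag{7}$$

**The lowest frequency cannot cancel.** Let $\Omega_0=\min\{\Omega_k:c_k\ne0\}$. Multiply (7) by $e^{-2i\Omega_0s}$, sum over its points $s\in[0,R]$, divide by $R$, and let $R\to\infty$.

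If $\Omega_k>\Omega_0$, the sum over $L_k$ is geometric with ratio $e^{-2\pi i\Omega_0/\Omega_k}\ne1$, so it stays bounded. If $\Omega_k=\Omega_0$, then $e^{-2i\Omega_0s}=-e^{2i\varphi_k}$ throughout $L_k$. Therefore
$$\sum_{k:\ \Omega_k=\Omega_0}c_ke^{2i\varphi_k}=0.$$
Every sequence $Y\to\infty$ has a subsequence of the kind considered. It follows that $\sum_{k:\Omega_k=\Omega_0}c_ke^{2i\varphi_k(Y)}\to0$ as $Y\to\infty$. Dividing by $e^{2i\Omega_0Y}$ gives
$$\sum_{k:\ \Omega_k=\Omega_0}c_k'e^{-2\pi i\lambda_k\ell}\to0\qquad(\ell\to\infty),$$
for constants with $|c_k'|=|c_k|$. The $\lambda_k$ in this sum are distinct, so the long-run mean of its squared modulus is $\sum_{k:\Omega_k=\Omega_0}|c_k|^2>0$. This is a contradiction. ∎

## D Proof of Theorem 4, Corollary 4.1 and Proposition 5

**Theorem 4.** Mark the second model with tildes. The two models have the same $H$, and $H_1,\tilde H_1$ are holomorphic on $|\operatorname{Im}t|<\frac12$. Taking logarithmic derivatives in (3) gives
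$$\sum_{n\ge2}D(t;\Omega_n,\lambda_n)-\sum_{n\ge2}D(t;\tilde\Omega_n,\tilde\lambda_n)=\frac{\tilde H_1'}{\tilde H_1}-\frac{H_1'}{H_1}.$$
The right side has finitely many real poles. By Lemma 3, the combination on the left is trivial. The multisets therefore coincide, and so $H_1=\tilde H_1$.

The function $H_1$ is the Fourier transform of a finite measure, and multiplying that measure by $e^{\pm g/2}$ gives the two class laws of $g_1$. These laws thus agree in the two models. In the Gaussian case they determine $m_1$. ∎

**Corollary 4.1.** By (3), the Bayes score for any training ratios is a known function of $g_1,\dots,g_N$. Theorem 4 determines the law of these variables in every group, up to the order of the spurious features. ∎

**Proposition 5.** Write $T=g_1+W$, with $W$ bounded. The factorization in appendix A gives $\log H(iu)=2m_1u^2+O(1+u)$, which proves the first formula.

At testing time, $W$ is drawn from each of its two class laws with probability $\frac12$. The law of $g_1$ in class $y$ is its law in class $-y$ shifted by $4ym_1$. This proves the second formula. ∎

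## E Proof of Theorem 6 and Corollary 6.1

**Coordinates.** Use the linear coordinates of appendix A and replace $g_1$ by $T$, which is a diffeomorphism. The training likelihood ratio is $e^T$. Hence the conditional law of the other $p-1$ coordinates given $T$ does not depend on $y$.

The joint density and its marginals are smooth and positive, since the density has Gaussian factors and every $W_\Omega$ has bounded derivatives. Replace those $p-1$ coordinates by their successive conditional distribution functions given $T$, starting with $g_2,\dots,g_N$. This yields a $C^\infty$ diffeomorphism
$$K:\mathbb R^p\to\mathbb R\times(0,1)^{p-1},\qquad \boldsymbol z\mapsto(T,v).$$
In training, $v$ is uniform and independent of $(T,y)$. Moreover, $(g_1,\dots,g_N)$ is a function of $(T,v_1,\dots,v_{N-1})$.

For a volume-preserving diffeomorphism $\sigma$ of the open cube, put $S_\sigma=K^{-1}\circ(\mathrm{id}\times\sigma)\circ K$. It preserves both training class laws. Thus $\Phi\circ S_\sigma$ and $\Phi$ generate the same training distribution.

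**Accuracy as a linear functional.** The method's expected prediction at each input is the same for all $\sigma$. Its composition with $\Phi\circ K^{-1}$ is a function $\chi(T,v)\in[-1,1]$. Let $q_\pm$ be the latent testing densities, and put
$$R=\frac{q_+-q_-}{p_++p_-},\qquad R_\sigma(T,v)=R(T,\sigma^{-1}v),\qquad \bar R=\mathbb E_{\rm tr}[R\mid T].$$
The testing accuracy under $\Phi\circ S_\sigma$ is $\frac12+\frac12\mathbb E_{\rm tr}[\chi R_\sigma]$. Also,
$$\tfrac12+\tfrac12\mathbb E_{\rm tr}|\bar R|=\tfrac12+\tfrac14\int|f_+-f_-|=A^*.$$
For any finite convex combination $\sum_jw_jR_{\sigma_j}$, some $\sigma_j$ therefore gives accuracy at most
$$A^*+\tfrac12\Big\|\sum_jw_jR_{\sigma_j}-\bar R\Big\|_{L^2(\mathbb P_{\rm tr})}.\tag{8}$$
Since $q_y\le\Gamma p_y$, the function $(q_++q_-)/(p_++p_-)$ is at most $\Gamma$. It has training mean one and dominates $|R|$. Hence $\mathbb E_{\rm tr}R^2\le\Gamma$.

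**Part (i).** The function $R$ depends only on $T$ and the first $N-1$ coordinates of $v$. Take $J$ disjoint blocks of $N-1$ coordinates, starting with these. Let $\sigma_j$ exchange block $1$ with block $j$. Given $T$, the variables $R_{\sigma_j}$ are independent and identically distributed with mean $\bar R$. With equal weights, the norm in (8) is at most $\sqrt{\Gamma/J}$.

**Part (ii).** Let $\mathcal C$ be the closed convex hull of all the $R_\sigma$ in $L^2$. The maps $\sigma$ act by isometries that preserve $\mathcal C$. Its unique element $R_0$ of least norm is therefore invariant under all of them.

Since $p-1\ge2$, for every closed ball inside the cube and every coordinate vector $e_k$ there is a smooth, compactly supported, divergence-free field equal to $e_k$ on the ball. Indeed, choose $l\ne k$ and a compactly supported smooth $\psi$ equal to $v_l$ near the ball, and take $(\partial_l\psi)e_k-(\partial_k\psi)e_l$.

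Invariance under the flows of these fields shows that $R_0$ is locally invariant under translations of $v$. The cube is connected, so $R_0$ is a function of $T$ alone. Every element of $\mathcal C$ has conditional mean $\bar R$ given $T$, and thus $R_0=\bar R$. The norm in (8) can therefore be made arbitrarily small. ∎

**Corollary 6.1.** The proof of (ii) applies to any testing mixture of the $2^N$ groups. One takes $R$ to be the weighted sum of the group densities, signed by their labels and divided by the training density. This function is bounded.

The vectors of group accuracies of randomized functions of $T$ form a compact convex set. By the minimax theorem, some mixture of groups has optimal accuracy, among these functions, equal to their best worst-group accuracy. A method's worst-group accuracy is at most its accuracy on that mixture, which gives the upper bound. A method that knows $T$ and $\Theta$ attains it. ∎

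## F Proof of Theorem 7 and Corollary 7.1

Constants depend only on $B$, and $\|\cdot\|$ denotes the norm of $L^2[0,1/B]$.

**Step 1: a distance between factors.** The points $\theta_n=(\Omega_n,\lambda_n)$ lie in a compact rectangle $\mathcal K$. For $\Theta,\Theta'\in\mathcal P_B$, put
$$\nu=\sum_{n\ge2}\delta_{\theta_n}-\sum_{n\ge2}\delta_{\theta_n'},\qquad \Delta=|m_1-m_1'|+\max_{i+j\le2B}\Big|\int\Omega^i\lambda^j\,d\nu\Big|.$$

We use Kergin interpolation in the form given by Micchelli (1980). For a $C^k$ function $G$ on a convex set and any points $x_0,\dots,x_k$ in that set, the polynomial
$$x\mapsto\sum_{j=0}^k\int_{\mathsf S_j}d^jG\Big(\sum_{l\le j}s_lx_l\Big)[x-x_0,\dots,x-x_{j-1}]\,ds$$
agrees with $G$ at those points. Here $\mathsf S_j$ is the standard $j$-simplex, with volume $1/j!$. The polynomial has degree at most $k$, and on $\mathcal K$ its coefficients are $O(\|G\|_{C^k})$. Interpolating at the atoms of $\nu$ gives
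$$\Big|\int G\,d\nu\Big|\le C\|G\|_{C^{2B}(\mathcal K)}\,\Delta.\tag{9}$$

**Step 2: stability.** We claim that
$$\Delta\le C\|H_\Theta-H_{\Theta'}\|.\tag{10}$$
For $t\in[0,1/B]$ we have $|tW_\Omega|\le1$. So $h$ and $H$ are positive and bounded away from zero there. If (10) fails, there is a sequence of pairs with $\Delta>0$ and $\|\log H_\Theta-\log H_{\Theta'}\|/\Delta\to0$.

By (9), we may pass to a subsequence along which the atoms converge, $(m_1-m_1')/\Delta$ converges to a number $\beta$, and $\nu/\Delta$ converges to a distribution $\Lambda$. The definition of $\Delta$ gives $(\beta,\Lambda)\ne(0,0)$. Since $\Lambda$ has finite support, it is a finite combination of derivatives of point evaluations.

By (3), (9) and bounded convergence,
$$-\beta\big(\tfrac12+2t^2\big)+\Lambda\big[\log(c\,h(t;\cdot))\big]=0\qquad\text{on }[0,1/B].$$
Differentiating in $t$ gives $\Lambda[D(t;\cdot)]=4\beta t$. Both sides are meromorphic, so this holds everywhere. Lemma 3 forces $\Lambda=0$, and then $\beta=0$. This contradiction proves (10).

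**Step 3: testing densities.** We show that
$$\|f_\pm-f_\pm'\|_{L^1}\le C\Delta,\tag{11}$$
where $f_\pm'$ belong to $\Theta'$. If $N\ne N'$, the moment of order zero gives $\Delta\ge1$, and (11) is immediate. Suppose that $N=N'$. The Fourier transform of $f_+$ is
$$e^{2im_1t-2m_1t^2}\prod_{n\ge2}k(t;\theta_n),\qquad k(t;\theta)=\mathbb E\,e^{itW_\Omega(2ma+2\sqrt m\,\xi)},$$
where $a$ is a uniform sign and $\xi$ is standard normal.

On the lines $\operatorname{Im}t=\pm1$, the function $k$ is bounded and its $\theta$-derivatives up to order $2B$ grow at most polynomially in $|t|$. By Newton's identities, the product is a fixed polynomial in the power sums $\sum_nk(t;\theta_n)^j$, $1\le j\le N-1$. Apply (9) to each $k^j$. On these lines, the two transforms then differ by at most
$$C\Delta(1+|t|)^Ce^{-2(\operatorname{Re}t)^2/B}.$$
Fourier inversion along the two lines gives $|f_+(r)-f_+'(r)|\le C\Delta e^{-|r|}$. Since $f_-(r)=f_+(-r)$, (11) follows.

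The argument also covers the retrained classifier in part (ii). In the definition of $k$, replace $\Omega$ by the new training log-odds, and give $a$ the testing ratio.

**Step 4: estimation.** The functions $r\mapsto\cos(tr)/\cosh(r/2)$ are uniformly bounded and Lipschitz for $t\in[0,1/B]$, and $H$ is real. Hence $\mathbb E\|\hat H-H_\Theta\|\le C(M^{-1/2}+\varepsilon)$. Minimality gives $\|H_{\hat\Theta}-H_\Theta\|\le2\|\hat H-H_\Theta\|$. By (10),
$$\mathbb E\,\Delta(\hat\Theta,\Theta)\le C(M^{-1/2}+\varepsilon).$$
Part (i) follows from Markov's inequality. Part (ii) follows from (11) and $|\hat m_1-m_1|\le\Delta$.

**Step 5: classification.** If the rule $\operatorname{sign}(\hat f_+-\hat f_-)$ is applied to the exact score, its accuracy is at least
$$A^*-\tfrac12\|\hat f_+-f_+\|_{L^1}-\tfrac12\|\hat f_--f_-\|_{L^1}.$$

It remains to replace $T$ by $\hat T$. For factors in $\mathcal P_B$, the function $f_+-f_-$ is entire and depends continuously on the factors, locally uniformly on $\mathbb C$. It has no real zero outside $[-B^2,B^2]$, because $|T-g_1|\le B^2$. By compactness and Hurwitz's theorem, its number of real zeros is bounded over $\mathcal P_B$.

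The prediction can change only if $|\hat T-T|>\varepsilon$, or if $T$ is within $\varepsilon$ of a zero of $\hat f_+-\hat f_-$. The first event has testing probability at most $\Gamma\varepsilon\le C\varepsilon$. The second has probability at most $C\varepsilon$, because $f_\pm$ are bounded. This proves (iii). ∎

**Corollary 7.1.** Theorem 6(ii) gives the upper bound for $N\ge2$. Its finite family of mixings does not depend on the method, so some member obeys the bound for infinitely many $M$. For $N=1$, $A^*$ is the Bayes accuracy.

For the lower bound, Stone (1977) gives an estimate of $\mathbb P(y=1\mid\boldsymbol x)$ that converges in mean for every distribution on $\mathbb R^d\times\{\pm1\}$. Train it on half of the sample, clip it to $[1/M,1-1/M]$, and take log-odds. The resulting $\hat T$ satisfies the hypothesis of Theorem 7 with $\varepsilon\le1$ and $\varepsilon\to0$ in probability. Apply that theorem to the other half. ∎

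## G Proof of Theorem 8

Write $T=g_1+W$. At testing time, $W$ is symmetric and independent of $(y,g_1)$, and its support is $[-\bar\Omega,\bar\Omega]$.

**Part (i).** Up to null sets, the only classifier with testing accuracy $A_{\rm inv}$ is $\operatorname{sign}g_1$. Given $T=r$ with $|r|<\bar\Omega$, both signs of $g_1=r-W$ have positive probability. So this classifier is not a function of $T$.

**Part (ii).** By (5), $f_+(r)-f_-(r)$ is a positive constant times
$$\mathbb E\Big[e^{-(r-W)^2/(8m_1)}\sinh\frac{r-W}2\Big].$$
The average of the integrand over $W=\pm w$ has the sign of
$$\tanh\frac r2-\tanh\frac w2\,\tanh\frac{rw}{4m_1}.\tag{12}$$
For $k,x\ge0$ we have $\tanh(kx)\le\max(1,k)\tanh x$. Take $k=w/(2m_1)$ and $x=r/2$. Then (12) is nonnegative for all $r>0$ whenever $w\tanh(w/2)\le2m_1$. Under the hypothesis this holds for all $0\le w\le\bar\Omega$. As $f_+-f_-$ is odd, $\operatorname{sign}T$ is optimal.

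For $N=2$, we have $\tanh(\Omega/2)=2\zeta-1$, so the hypothesis is (4). If (4) fails, then (12) is negative at $w=\Omega$ for some small $r>0$. As $m_{\rm spur}\to\infty$, $|W|\to\Omega$ in probability. For large $m_{\rm spur}$ we thus have $f_+<f_-$ near that $r$, and so $A^*>A_{\rm ERM}$.

**Part (iii).** Here $W=aW_\Omega(g)$, with $a$ a uniform sign and $g\sim\mathcal N(2m_{\rm spur},4m_{\rm spur})$. We have
$$W_\Omega(g)=\min(g,\Omega)+\log(1+e^{-g-\Omega})-\log(1+e^{-|g-\Omega|}),$$
and both logarithms tend to zero in probability. In particular $|W|\to\infty$ in probability, which gives $A_{\rm ERM}\to\frac12$.

The densities $f_\pm$ are convolutions with Gaussians of fixed variance. Replacing $W$ by $a\min(g,\Omega)$ therefore changes them by $o(1)$ in $L^1$. The law of $a\min(g,\Omega)$ has two parts.

Its absolutely continuous part has a density of total variation $O(m_{\rm spur}^{-1/2})$ as a function. Since $f_+$ is $f_-$ shifted by $4m_{\rm inv}$, this part contributes $o(1)$ to $\|f_+-f_-\|_{L^1}$.

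Its atoms at $\pm\Omega$ have total mass $\mathbb P(g\ge\Omega)\to\Psi(\gamma)$, and the distance between them tends to infinity. Hence
$$\|f_+-f_-\|_{L^1}\to\Psi(\gamma)\,\big\|\mathcal N(2m_{\rm inv},4m_{\rm inv})-\mathcal N(-2m_{\rm inv},4m_{\rm inv})\big\|_{L^1}=\Psi(\gamma)(4A_{\rm inv}-2).$$
The identity $A^*=\frac12+\frac14\|f_+-f_-\|_{L^1}$ completes the proof. ∎
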